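# Identification of nonlinear trait networks when no two traits are measured on the same individual

Claude

*Autonomous unpublished manuscript*

**Abstract:** Structural equation models with random genetic effects describe how genetic variation passes from one trait to another. Methods for reconstructing these networks use residual covariances, and so need several traits from each individual. Inbred panels, however, are often phenotyped in separate experiments. Kruijer et al. (2020) argued that reconstruction from such data would require uncorrelated direct genetic effects.

We show that nonlinearity can remove this obstacle. We consider acyclic networks with Lipschitz structural functions, light-tailed errors and direct genetic effects that shift the traits. Each individual yields one trait, and there are no markers. (1) Two replicates per genotype and trait identify everything that any larger number does. (2) For additive edge functions with limiting slopes, Gaussian residuals and direct genetic effects with an arbitrary joint density, we characterize exactly which models are indistinguishable. Hidden confounding and unknown measurement error are allowed. (3) In this class, nonlinear edges and independent residuals make the whole directed graph, all edge functions and the distribution of the direct genetic effects identifiable. With confounding, the graph remains identifiable under a linear independence condition. (4) When only some traits have direct genetic effects, these traits are identifiable under a non-cancellation condition, which is generic in nonlinear additive Gaussian models.

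## 1 Introduction

Gianola and Sorensen [1] added random genetic effects to structural equation models, and Valente et al. [2] showed how to search for the underlying graph. Kruijer et al. [3] made the genetic effects a node of the graph, so that direct and indirect genetic effects could be separated. These models allow the direct effects on different traits to be correlated, as pleiotropy and linkage require. The evidence for an edge between two traits then comes from their residual covariance.

This covariance cannot be estimated directly when the traits are recorded on different individuals. That happens with destructive assays, and whenever several laboratories phenotype the same panel of inbred lines. The first assumption of [3] is therefore that all traits are measured on each individual, with residuals that are biological rather than technical. Section 4.1 of [3] argues that the only alternative is a diagonal covariance matrix for the direct genetic effects. The same paper reports that nonlinear crop growth models make reconstruction harder.

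We show that the second difficulty can solve the first. A direct genetic effect shifts the distribution of a trait among the replicates of a genotype. A genetic effect that arrives through a nonlinear edge also changes the *shape* of that distribution, because it alters how the residual of the parent trait is transmitted. This happens inside every plant, whether or not the parent trait is recorded, and correlated shifts cannot imitate it.

Two steps turn this observation into identification. First, the shapes must be recovered from very few replicates, without knowing the genetic values or the causal order. Theorem 1 shows that two replicates suffice when errors are light-tailed. Second, the network must be recovered from univariate distributions. Theorem 2 determines exactly how far this is possible for additive edges with limiting slopes, Gaussian residuals and direct effects with a joint density. It needs no faithfulness assumption. If the edges are also nonlinear and the residuals independent, every edge and orientation is identified (Theorem 3).

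**Overview of the paper.** Section 2 defines the model and reviews related work. Section 3 states the results, including versions for interacting parents and for traits without direct genetic effects. Section 4 discusses the limitations. All proofs are in the appendices.

## 2 Materials and methods

### 2.1 Nonlinear genetic structural equation models

The traits $Y_1,\dots,Y_p$ of a plant and their measurements $X_1,\dots,X_p$ satisfy

$$Y_j=f_j(Y_{pa(j)})+G_j+E_j,\qquad X_j=Y_j+M_j. \tag{1}$$

The row vector $G$ contains the direct genetic effects and is shared by all plants of a genotype. The biological residuals $E_j$ propagate through the network, and the measurement errors $M_j$ do not. Intercepts are absorbed in $G$, so that $f_j(0)=0$.

The graph $\mathcal G$ has an edge $k\to j$ if $f_j$ depends on $y_k$. We write $pa(j)$, $ch(j)$ and $an(j)$ for parents, children and strict ancestors. An edge $k\to j$ is *essential* if it is the only directed path from $k$ to $j$. Every ancestor of $j$ reaches $j$ along essential edges.

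Two assumptions hold throughout.

1. *Recursiveness:* $\mathcal G$ is acyclic and the $f_j$ are Lipschitz.
2. *Errors:* $G$, $E$ and $M$ are independent, and plants have independent copies of $(E,M)$. Each $E_j$ and $M_j$ has mean zero and a moment generating function that is finite near zero.

The following are used where stated.

3. *Gaussian residuals:* $E\sim N(0,\Sigma_E)$ with $\Sigma_E$ nonsingular. Off-diagonal entries represent hidden confounding.
4. *Additive edges:* $f_j(y)=\sum_k f_{kj}(y_k)$, with $f_{kj}(0)=0$. Each $f_{kj}$ has a *limiting slope* $\lambda_{kj}$, meaning that $f_{kj}(y+a)-f_{kj}(y)\to\lambda_{kj}a$ as $y\to+\infty$, for every $a$.
5. *Direct effects on all traits:* $G$ has a density on $\mathbb R^p$.

A Lipschitz function has a limiting slope if it is convex, concave, bounded and monotone, or eventually linear. Assumption 5 allows any nondegenerate dependence between the direct effects, and supplies no exclusion restriction. All functions and distributions in the model are unknown.

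### 2.2 Data from different experiments

Genotypes are sampled independently. For each genotype and each trait $j$, we grow $r$ plants and record only $X_j$ on them. One genotype thus gives $rp$ numbers from $rp$ different plants. We denote their joint distribution by $\mathcal P_r$. A feature is *identified* in a class of models if any two models in the class with the same $\mathcal P_2$ share it.

Let $\mu_j(g)$ be the distribution of $X_j$ when $G=g$. Let $m_j(g)$ be its mean and $Q_j(g)$ its centred version, which we call the *shape*. The genotypic mean is $T_j=m_j(G)$.

Solving (1) recursively gives

$$Y=F(G+E),\qquad F_j(x)=x_j+H_j(x_{an(j)}), \tag{2}$$

with $H_j$ Lipschitz. The map $m=(m_1,\dots,m_p)$ has the same triangular form as $F$. Both are therefore bijections of $\mathbb R^p$, with inverses of that form. The shape $Q_j(g)$ depends only on $g_{an(j)}$.

For example, let $Y_1=G_1+E_1$ and $Y_2=\max(Y_1,0)+G_2+E_2$, with independent residuals. The genotypic means $(T_1,T_2)$ can have any joint density, so they say nothing about the edge. But the within-genotype variance of $X_2$ rises by $\operatorname{Var}(E_1)$ as $T_1$ goes from $-\infty$ to $+\infty$, while the within-genotype variance of $X_1$ is constant.

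### 2.3 The linear and nonlinear parts of a network

Under Assumption 4, write $f_{kj}(y)=\lambda_{kj}y+h_{kj}(y)$. Put $\Lambda=(\lambda_{kj})$ and, as in [3], $\Gamma=(I-\Lambda)^{-1}$. Define the row vectors $h_k=(h_{k1},\dots,h_{kp})$ and $\eta_k=h_k\Gamma$. Then (1) is equivalent to

$$Y=\sum_k\eta_k(Y_k)+G\Gamma+E\Gamma,\qquad \operatorname{Cov}(E\Gamma)=V_E=\Gamma^t\Sigma_E\Gamma. \tag{3}$$

This is again a model of the form (1), with all limiting slopes equal to zero. Its graph $\mathcal N$ has an edge $k\to j$ if $\eta_{kj}\not\equiv0$. Such an edge requires that $k$ be an ancestor of $j$ in $\mathcal G$. For a linear model, $\mathcal N$ is empty and (3) is the usual multi-trait model.

### 2.4 Existing approaches

Two-sample instrumental variable methods [4] allow exposure and outcome to come from different individuals. Schur et al. [5] extend them to many groups with few replicates, a design close to ours. They assume a known direction, a linear effect and no direct effect of the group on the outcome. Methods that combine graphs across data sets [6] need overlapping sets of jointly observed variables.

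Heteroscedasticity can replace an exclusion restriction [7, 8], and Zou et al. [9] use it to identify linear networks without valid instruments. Nonlinearity identifies additive networks [10]. It also does so under Gaussian confounding [11], where sublinear growth separates edges from confounding much as in (3). All these results use joint observations of the traits.

In systems theory, nonlinear additive edges can be identified by measuring the sinks of a network [12, 13]. The graph and the inputs are known there, and the response is observed without noise. Proposition 1 below is a stochastic counterpart. For a single edge and known genetic values, our problem is a regression with Berkson error, where higher conditional moments are known to be informative [14].

Finally, Theorem 1 builds on Kotlarski's lemma [15] and its version for analytic characteristic functions [16]. What is new is that the error distributions depend on other latent variables, in an unknown order.

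## 3 Results

### 3.1 Two replicates are enough

**Theorem 1** *Under Assumptions 1–2, $\mathcal P_2$ determines the joint distribution of $(T_j,Q_j(G))_{j\le p}$, and hence $\mathcal P_r$ for every $r$. In contrast, for any model satisfying Assumptions 1–3, there is a model without edges that satisfies Assumptions 1–5 and has the same $\mathcal P_1$.*

The number of replicates in the results below therefore cannot be reduced.

### 3.2 What the data determine

**Theorem 2** *Two models satisfying Assumptions 1–5 have the same $\mathcal P_2$ if and only if they have*

*(i) the same functions $\eta_{kj}$, and hence the same graph $\mathcal N$;*

*(ii) the same distribution of $G\Gamma$;*

*(iii) the same $V_E[k,l]$ whenever $k\in an_{\mathcal N}(j)$ and $l\in an_{\mathcal N}(j)\cup\{j\}$ for some $j$;*

*(iv) the same distribution of $(E\Gamma)_j+M_j$, for each $j$.*

For linear models, (i) and (iii) are vacuous. Only the total genetic effects and the marginal error distributions remain, in agreement with [3].

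For nonlinear models, (iii) identifies residual covariances between traits that are never observed together. Suppose, for instance, that yield descends in $\mathcal N$ from all other traits. Then (iii) covers every entry of $V_E$ except the variance of yield. Together with (iv), this determines the distribution of a trial in which all traits are recorded on the same plants, with independent measurement errors.

### 3.3 Complete networks

**Theorem 3** *Suppose two models satisfy Assumptions 1–5 and have the same $\mathcal P_2$.*

*(a) If both have diagonal $\Sigma_E$ and no linear essential edge, they have the same graph, the same edge functions and the same distribution of $G$. For every trait with a child, they also have the same residual variance and measurement error distribution. If some trait descends from all others in the first model, the condition on the essential edges of the second model can be dropped.*

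*(b) Let $\Sigma_E$ be arbitrary. Suppose that in both models, for each $k$, the functions $h_{kj}$ with $j\in ch(k)$ are linearly independent. Then the models have the same graph. They also have the same $f_j$ for every $j$ that has no parent $k$ with $pa(k)\subseteq pa(j)$.*

Part (a) identifies the directed graph itself, rather than a Markov equivalence class, including any linear edges that are not essential. Part (b) allows pleiotropy, hidden confounding and measurement error at the same time. In a nonlinear chain $1\to2\to3$, for example, it identifies the graph and the whole function $f_{23}$.

Additivity can be dropped when there is no confounding or measurement error. Call $v\neq0$ a *linear direction* of a function $u$ if there is a constant $c$ with $u(x+sv)-u(x)=cs$ for all $x$ and $s$. A twice differentiable function whose Hessian is nonsingular somewhere has no linear direction.

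**Theorem 4** *Consider the models satisfying Assumptions 1–3 and 5 in which $\Sigma_E$ is diagonal, $M=0$, and no $H_j$ has a linear direction in $\mathbb R^{an(j)}$. In this class the graph, all $f_j$, $\Sigma_E$ and the distribution of $G$ are identified.*

### 3.4 Direct and indirect genetic effects

We now drop Assumption 5. Let $D$ be the set of traits with a direct genetic effect. We assume that $G_D$ has a density and that $G_j$ is a constant intercept for $j\notin D$.

The set $a(j)=an(j)\cap D$ contains the traits at which the indirect genetic effects on $j$ originate. Call $B\subseteq D$ *closed* if $a(k)\subseteq B$ for all $k\in B$. We need a condition of faithfulness type, which excludes exact cancellation of changes in shape.

6. *Shape condition:* if $B$ is closed and $Q_j(G)$ is almost surely a function of $G_B$, then $a(j)\subseteq B$.

**Theorem 5** *(a) Among the models just described that satisfy Assumptions 1, 2 and 6, the set $D$ and all sets $a(j)$ are identified.*

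*(b) Fix an acyclic graph, nonlinear Lipschitz functions $f_{kj}$ on its edges with $f_{kj}(0)=0$, error distributions satisfying Assumptions 2–3, the set $D$ and a density for $G_D$. Let $f_j(y)=\sum_k\theta_{kj}f_{kj}(y_k)$. Then Assumption 6 holds for Lebesgue-almost all weights $\theta$ and intercepts $(G_j)_{j\notin D}$.*

Part (a) allows interacting parents, measurement error, and dependent non-Gaussian residuals.

### 3.5 Consistency

**Corollary 1** *Take the class of Theorem 3(a) or of Theorem 3(b). Restrict it to Gaussian $G$ and $M_j$, and to piecewise linear edge functions with a finite but unknown number of unknown knots. With $r=2$, there is an estimator that almost surely equals $\mathcal G$ for all sufficiently large numbers of genotypes.*

## 4 Discussion

### 4.1 The role of the assumptions

The results rely on two features of (1). First, some biological variation must propagate through the network. If $E=0$, the vector $F(G)$ can be relabelled as a vector of direct effects, and no edge is identifiable.

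Second, direct genetic effects must act as shifts on the scale of measurement. If they could change the distribution of their own trait arbitrarily, the empty graph would fit every $\mathcal P_r$. Direct genetic effects on variability, or an unsuitable scale, would thus be a misspecification. We also assume that the same structural equations hold in all experiments.

### 4.2 Open questions and extensions

Without Assumption 5 we identify $D$ and the sets $a(j)$, but not the whole graph. Some loss is unavoidable. Let $Y_2$ and $Y_3$ be the same function of $Y_1$, with independent identically distributed residuals and no direct effects. No $\mathcal P_r$ then shows which of the two is the parent of a fourth trait. We do not know whether such ambiguities are exceptional.

We have not obtained rates of convergence or an efficient algorithm. The proofs use deconvolution, and weak nonlinearities may require very large panels. Extending Theorem 2 to non-Gaussian residuals or to feedback loops also remains open.

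## A Proof of Theorem 1

Throughout the appendices, primes refer to a second model and $e_k$ is the $k$th unit vector.

A *triangular system* consists of an ordering of $p$ indices, a random vector $T$, and observations $X_{j,a}=T_j+W_{j,a}$ for $a=1,2$. Given $T$, the $W_{j,a}$ are independent. The common conditional law of $W_{j,1}$ and $W_{j,2}$ depends only on the coordinates $T_{<j}$ that precede $j$. It has mean zero and a moment generating function that is finite near zero. Its characteristic function $\varphi_j(s\mid T_{<j})$ is therefore real-analytic in $s$, with isolated zeros.

By section 2.2, every model satisfying Assumptions 1–2 gives a triangular system.

**Lemma 1** *Let $1,\dots,k$ be the first $k$ indices and let $b$ be a bounded complex function. If $\mathbb E[b(T)\psi(X_{1,1},\dots,X_{k,1})]=0$ for all bounded $\psi$, then $\mathbb E[b(T)\mid T_1,\dots,T_k]=0$.*

*Proof.* We show by induction on $j=0,\dots,k$ that

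$$\mathbb E[b(T)\,\alpha(T_1,\dots,T_j)\,\psi(X_{j+1,1},\dots,X_{k,1})]=0$$

for all bounded $\alpha$ and $\psi$. The case $j=0$ is the hypothesis. The case $j-1$, applied with a factor $e^{isX_{j,1}}$, gives

$$\mathbb E[b(T)\,\alpha(T_{<j})\,\varphi_j(s\mid T_{<j})\,e^{isT_j}\,\psi]=0 .$$

By Fubini's theorem, for almost every $s$ we have $\varphi_j(s\mid T_{<j})\ne0$ almost surely. For such $s$, replace $\alpha$ by $\alpha 1\{|\varphi_j|>1/n\}/\varphi_j$ and let $n\to\infty$. This yields $\mathbb E[b\,\alpha\, e^{isT_j}\psi]=0$, which extends to all $s$ by continuity. Uniqueness of Fourier transforms gives the case $j$. ∎

**Lemma 2** *Suppose two triangular systems, possibly with different orderings, give the same distribution of the observations. Then $T$ and $T'$ have the same distribution, and the conditional error laws agree almost everywhere with respect to it.*

*Proof.* We use induction on $p$. Let 1 be the first index of the first system. Its error has a fixed characteristic function $\varphi$. Let $R$ collect the observations on the other indices. For all $s,t$ and bounded $\psi$,

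$$\mathbb E\Big[\big\{\varphi(s+t)e^{isX_{1,1}+itX_{1,2}}-\varphi(s)\varphi(t)e^{i(s+t)X_{1,1}}\big\}\psi(R)\Big]=0. \tag{4}$$

This identity involves only the observations, so it also holds in the second system.

Let $A$ be the set of predecessors of 1 in the second ordering. Let $\chi=\varphi'_1(\cdot\mid T'_A)$, and let $\kappa$ be the conditional characteristic function of $T'_1$ given $T'_A$. Conditioning on $T'$ in (4) and applying Lemma 1 gives

$$\{\varphi(s+t)\chi(s)\chi(t)-\varphi(s)\varphi(t)\chi(s+t)\}\,\kappa(s+t)=0 .$$

Almost surely this holds for all rational $s,t$, and hence for all $s,t$.

Near zero, $\kappa$ and $\varphi$ do not vanish, so $\zeta=\chi/\varphi$ satisfies $\zeta(s+t)=\zeta(s)\zeta(t)$. Both error laws are centred, so $\zeta$ has derivative zero at the origin. Differentiating in $t$ at $0$ shows that $\zeta=1$ near zero. By analyticity, $\chi=\varphi$ almost surely.

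We may therefore move index 1 to the front of the second ordering. In both systems,

$$\mathbb E[e^{isX_{1,1}}\psi(R)]=\varphi(s)\,\mathbb E[e^{isT_1}\psi(R)].$$

Since $\varphi$ has isolated zeros, $(T_1,R)$ has the same law in both. For almost every value of $T_1$, conditioning on it gives two triangular systems on $p-1$ indices with the same law of the observations. The induction hypothesis completes the proof. ∎

Lemma 2 proves the first part of Theorem 1. Indeed, given the genotypic means and the shapes, all measurements are independent with known laws.

For the second part, choose $\delta>0$ such that $\Sigma_E-2\delta I$ is positive semidefinite. On the plant used for trait $j$, write $E=\tilde E+(Z_j+Z_j^*)e_j$, where $\tilde E$, $Z_j$ and $Z_j^*$ are independent and the last two are $N(0,\delta)$.

Since $E_j$ does not affect the parents of $j$, we have $X_j=G_j^*+Z_j^*+M_j$, with $G^*$ independent of all $Z^*_j$ and $M_j$. The vector $G^*$ has the independent Gaussian summand $Z$, so it has a density. The model without edges, with direct effects $G^*$ and residual covariance $\delta I$, thus has the same $\mathcal P_1$. ∎

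## B Gaussian smoothing and the causal order

For a centred nonsingular Gaussian vector $E$, put $Su(g)=\mathbb E\,u(g+E)$. Here $u$ is continuous with at most linear growth.

We use Hadamard's factorization theorem [17] in the following form. If two entire functions of order at most two have the same zeros, counted with multiplicity, and neither is identically zero, then their ratio is the exponential of a polynomial of degree at most two.

**Lemma 3** *(a) $Su$ extends to an entire function bounded by $Ce^{C|z|^2}$. If $u$ is bounded, $Su$ is bounded on each set $\mathbb R^d+i\beta$.*

*(b) $S$ is injective, commutes with translations and fixes affine functions.*

*(c) Let $A$ and $A'$ be nonzero entire functions on $\mathbb C$ of order at most two. Let $c$ be entire and Lipschitz on $\mathbb R$. If $A=e^{itc}A'$ for a real $t\ne0$, then $c$ is affine.*

*(d) Let $u$ be real and Lipschitz, and let $v\ne0$. If for every $g$ the centred law of $u(g+sv+E)$ does not depend on $s$, then $v$ is a linear direction of $u$.*

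*Proof.* Part (a) follows by inserting complex arguments in the Gaussian density. For (b), note that $S$ multiplies the distributional Fourier transform by a smooth function without zeros. In (c), Hadamard's theorem makes $c$ a polynomial, and a Lipschitz polynomial is affine.

For (d), fix $g$ and put $c(s)=Su(g+sv)-Su(g)$. By hypothesis,

$$(Se^{itu})(g+sv)=e^{itc(s)}(Se^{itu})(g).$$

The last factor is nonzero for small $t$, so $c$ is affine by (c). Second differences of $Su$ along $v$ thus vanish, and by (b) so do those of $u$. Hence $u(x+sv)=u(x)+sw(x)$ with $w$ continuous. The variance of $u(E)+sw(E)$ does not depend on $s$, so $w$ is constant. ∎

**Lemma 4** *Suppose two models satisfy Assumptions 1–3 and 5 and have the same $\mathcal P_2$. Suppose that in each, for every essential edge $k\to j$, $e_k$ is not a linear direction of $H_j$. Put $\Psi=(m')^{-1}\circ m$. Then:*

*(a) $\Psi(G)$ has the law of $G'$, and $\mu_j(g)=\mu'_j(\Psi(g))$ for all $j$ and $g$.*

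*(b) The models have the same ancestor relation.*

*(c) If $\Psi_k(g)\equiv g_k$ for all $k\in an(j)$, then $\Psi_j(g)=g_j+\ell\cdot g+b$, for a constant $b$ and a vector $\ell$ supported on $an(j)$.*

*Proof.* (a) Let $A_{j,t}(g)$ be the characteristic function of $\mu_j(g)$ at $t$. It is a constant multiple of $Se^{itF_j}(g)$. By Lemma 3(a), $A_{j,t}$ and $m$ are real-analytic. So is $m^{-1}$, because $m$ is triangular.

By Lemma 2, $T$ and $T'$ have the same law, and $A_{j,t}\circ m^{-1}=A'_{j,t}\circ(m')^{-1}$ almost everywhere for this law. The law has a density, so the two analytic functions agree everywhere.

(b) The function $Q_j\circ m^{-1}$ is common to both models and depends only on coordinates in $an(j)$. Let $k\to j$ be essential. Changing only the $k$th genotypic mean changes only $g_k$ among the coordinates $g_{an(j)}$.

If this never changed $Q_j$, it would never change the centred law of $Y_j$, because the characteristic function of $M_j$ has isolated zeros. Lemma 3(d) would then make $e_k$ a linear direction of $H_j$. Thus $Q_j\circ m^{-1}$ depends on coordinate $k$. In each model, the ancestor relation is therefore the transitive closure of this dependence relation.

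(c) From $m_j=m_j'\circ\Psi$ we get $\Psi_j(g)=g_j+c(g)$, where

$$c=SH_j-S'H'_j. \tag{5}$$

This function is entire, Lipschitz on real arguments, and depends only on $g_{an(j)}$. By (a), $A_{j,t}=e^{itc}A'_{j,t}$. On any given real line, $A'_{j,t}$ is not identically zero for small $t$. By Lemma 3(c), $c$ is affine on every line, and hence affine. ∎

## C One trait determines the network of its ancestors

In this appendix a *network* is a system

$$Y_j(g)=\sum_{k<j}f_{kj}(Y_k(g))+g_j+E_j,\qquad j=1,\dots,d.$$

The $f_{kj}$ are Lipschitz and vanish at zero, and $E$ is a centred nonsingular Gaussian vector. We call the network *reduced* if all $f_{kj}$ have limiting slope zero and every $k<d$ has a nonzero outgoing function.

Deleting node 1 from a reduced network leaves a reduced network. Write $f=(f_{12},\dots,f_{1d})$ and $x=(x_1,x_-)$. If $F_d^-$ is the function (2) for the smaller network, then

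$$F_d(x)=F_d^-(x_-+f(x_1)). \tag{6}$$

In a reduced network with $d>1$, $f$ is not affine.

**Lemma 5** *Consider a reduced network, and a complex measure $\nu$ on $\mathbb R^d$ whose total variation has all exponential moments. If $\int e^{itF_d(g+x)}\nu(dx)=0$ for all $g$ and all $t$ in a neighbourhood of zero, then $\nu=0$.*

*Proof.* For $d=1$, the entire function $\hat\nu$ vanishes near zero, so $\nu=0$.

Let $d>1$. By (6), for each $s$ the image of $\nu$ under $x\mapsto x_-+f(s+x_1)$ satisfies the hypothesis for the smaller network. By induction it vanishes. With $u_\xi=e^{i\xi\cdot f}$, this says that

$$\int u_\xi(s+x_1)\,e^{i\xi\cdot x_-}\,\nu(dx)=0\qquad\text{for all } s,\xi. \tag{7}$$

Fix $\xi$ with $\xi\cdot f\not\equiv0$. Such $\xi$ are dense. The function $u_\xi$ is not constant, so $w(y)=u_\xi(y+a)-u_\xi(y)$ is not identically zero for some $a$. This $w$ is bounded, tends to zero at $+\infty$, and satisfies (7) in place of $u_\xi$.

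Suppose that the entire function $\omega\mapsto\hat\nu(\omega,\xi)$ is not identically zero. Taking Fourier transforms in (7) shows that the distribution $\hat w$ is supported on its real zeros, which form a closed discrete set.

Let $\phi$ be any Schwartz function with $\hat\phi$ compactly supported. Then $w*\phi$ is bounded and its Fourier transform has finite support, so it is a trigonometric polynomial. It also tends to zero at $+\infty$, so it vanishes. As $\phi$ was arbitrary, $w=0$, a contradiction.

Hence $\hat\nu(\cdot,\xi)=0$ for a dense set of $\xi$, and $\nu=0$. ∎

**Proposition 1** *Consider two networks on $1,\dots,d$, the first of them reduced. Let $M$ and $M'$ be real random variables independent of the residuals. Suppose that $Y_d(g)+M$ and $Y'_d(g)+M'$ have the same law for every $g\in\mathbb R^d$. Then:*

- *the networks have the same edge functions;*
- *their residual covariance matrices agree, except possibly in entry $(d,d)$;*
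- *$E_d+M$ and $E'_d+M'$ have the same law.*

*Proof.* We use induction on $d$. The case $d=1$ is immediate.

Let $d>1$ and $v=\operatorname{Var}(E_1)$. Write $(E_2,\dots,E_d)=\rho E_1+\tilde E$, with $\tilde E$ independent of $E_1$. Define

$$R(s)=f(s+E_1)+\rho E_1,\qquad B_t(z)=\mathbb E\exp\{it(F_d^-(z+\tilde E)+M)\},$$

and let $K_s$ be the operator $K_sB(z)=\mathbb E\,B(z+R(s))$. By (6), the hypothesis reads

$$K_sB_t=K'_sB'_t\qquad\text{for all } s,t. \tag{8}$$

*Step 1: eliminating the rest of the network.* Convolution operators commute. Applying (8) twice gives

$$K'_0K_sB_t=K'_0K'_sB'_t=K'_sK_0B_t .$$

Let $\nu$ be the difference between the laws of $R(s)+R'(0)$ and $R'(s)+R(0)$, each with independent summands. Then $\int B_t(z+x)\,\nu(dx)=0$ for all $z$ and $t$.

For small $t$ we can cancel the factor $\mathbb Ee^{itM}$. Lemma 5, applied to the smaller network, shows that the convolution of $\nu$ with the law of $\tilde E$ is zero. So $\nu=0$. This has two consequences.

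- The differences $\mathbb ER(s)-\mathbb ER'(s)$ and $\operatorname{Cov}R(s)-\operatorname{Cov}R'(s)$ do not depend on $s$.
- For small $\xi$ there is a constant $C(\xi)\ne0$ such that

$$\mathbb Ee^{i\xi\cdot R(s)}=C(\xi)\,\mathbb Ee^{i\xi\cdot R'(s)}\qquad\text{for all } s. \tag{9}$$

*Step 2: $v=v'$.* Let $S_v$ denote smoothing with $N(0,v)$. Put $u=e^{i\xi\cdot f}$ and $\tau=\xi\cdot\rho$. Completing the square gives

$$\mathbb Ee^{i\xi\cdot R(s)}=e^{-v\tau^2/2}(S_vu)(s+iv\tau).$$

By analytic continuation, (9) becomes $(S_vu)(z+i\beta)=C_1(S_{v'}u')(z)$ for all $z\in\mathbb C$, where $\beta=v\tau-v'\tau'$ and $C_1\neq0$.

Suppose $v>v'$. Since $S_v=S_{v'}S_{v-v'}$ and $S_{v'}$ is injective,

$$C_1u'(y)=(S_{v-v'}u)(y+i\beta)\qquad\text{for real } y.$$

So $u'$ extends to an entire function of order at most two. It has modulus one on $\mathbb R$. Hence $u'(z)\overline{u'(\bar z)}=1$ on $\mathbb C$, and $u'$ has no zeros. By Hadamard's theorem and continuity, $\xi\cdot f'$ is a polynomial. Being Lipschitz, it is affine.

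This holds for all small $\xi$, so $f'$ is affine. By Step 1, $S_vf-S_{v'}f'$ is constant, so $f$ is affine too, a contradiction. If $v<v'$, the same argument with the roles exchanged shows directly that $f$ is affine. Therefore $v=v'$.

*Step 3: $f=f'$ and $\rho=\rho'$.* Now $S_v(f-f')$ is constant and $f(0)=f'(0)$, so $f=f'$.

Put $w(s)=\frac{d}{ds}S_vf(s)$ and $\delta=\rho-\rho'$. Gaussian integration by parts gives $\operatorname{Cov}(E_1,f(s+E_1))=v\,w(s)$. By Step 1, the matrix $\delta^tw(s)+w(s)^t\delta$ does not depend on $s$.

Since $f$ is not affine, some difference $w_0=w(s_1)-w(s_2)$ is nonzero. The equation $\delta^tw_0+w_0^t\delta=0$ then forces $\delta=0$.

*Step 4: the smaller networks.* We now have $K_s=K_s'$, so (8) gives $K_sB=0$ for $B=B_t-B'_t$. Evaluating at $z+\rho s$ shows that $S_v$ annihilates the function $y\mapsto B(z+f(y)+\rho y)$. That function is therefore zero, and taking $y=0$ gives $B(z)=0$.

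So the smaller networks, with residuals $\tilde E$ and $\tilde E'$, satisfy the hypothesis of the proposition. The conclusion follows by induction, using $v=v'$, $\rho=\rho'$ and $(E_2,\dots,E_d)=\rho E_1+\tilde E$. ∎

## D Proofs of Theorems 2–4

### D.1 Proof of Theorem 2

Passing to (3) preserves the traits and Assumptions 1–5. We may therefore assume that $\Lambda=\Lambda'=0$, so that $f_{kj}=\eta_{kj}$ and $\mathcal G=\mathcal N$.

*Sufficiency.* The law $\mu_j(g)$ is determined by the edge functions and the joint law of $(E_{an(j)},E_j+M_j)$. By (iii) and (iv), the latter has the same characteristic function in both models. Together with (i) and (ii), this gives $\mathcal P_2=\mathcal P_2'$.

*Necessity.* For an essential edge $k\to j$ and $y=F(x)$,

$$H_j(x+se_k)-H_j(x)=\eta_{kj}(y_k+s)-\eta_{kj}(y_k).$$

A nonzero $\eta_{kj}$ is not affine, so Lemma 4 applies. We show that $\Psi_j(g)\equiv g_j$, by induction along a common topological order.

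By Lemma 4(c), $\Psi_j(g)=g_j+\ell\cdot g+b$. Run the second model at genetic value $\Psi(g)$. For $k\in an(j)$,

$$g_k=Y'_k-\sum_l\eta'_{lk}(Y'_l)-E'_k .$$

Substituting this into $\ell\cdot g$ gives

$$X'_j=\sum_{l\in an(j)}f^*_{lj}(Y'_l)+g_j+(E'_j-\ell\cdot E')+(M'_j+b),$$

where

$$f^*_{lj}(y)=\eta'_{lj}(y)+\ell_ly-\sum_k\ell_k\eta'_{lk}(y).$$

With the equations of the ancestors, this defines a network on $an(j)\cup\{j\}$ in the sense of Appendix C. Its residual vector is an invertible linear transform of the original one. The first model, restricted to the same nodes, is a reduced network. By Lemma 4(a), Proposition 1 applies to this pair.

It gives $\eta_{lj}=f^*_{lj}$. Comparing limiting slopes yields $\ell=0$. It then shows that $E_j+M_j$ and $E'_j+M'_j+b$ have the same law, and comparing means yields $b=0$. This completes the induction step, and Proposition 1 gives (i), (iii) and (iv) for trait $j$.

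Finally, $\Psi$ is the identity, so (ii) follows from Lemma 4(a). ∎

### D.2 Proof of Theorem 3

For an essential edge, $\eta_{kj}=\sum_lh_{kl}\Gamma[l,j]=h_{kj}$. Hence, if no essential edge is linear, $\mathcal N$ and $\mathcal G$ have the same ancestor relation.

(a) By Theorem 2(i), the two models have the same ancestor relation. The vector $\bar E=E\Gamma$ satisfies $\bar E=\bar E\Lambda+E$. Since $\Sigma_E$ is diagonal, $E_j$ is independent of $\bar E_{an(j)}$. Therefore

$$\Lambda[an(j),j]=V_E[an(j),an(j)]^{-1}\,V_E[an(j),j].$$

All entries on the right are covered by Theorem 2(iii), so $\Lambda=\Lambda'$. The functions $h_k=\eta_k(I-\Lambda)$ and the law of $G=(G\Gamma)(I-\Lambda)$ then agree as well.

If $k$ has a child, (iii) covers the whole block of $V_E$ on $an(k)\cup\{k\}$. This determines $\operatorname{Var}(E_k)$ and $V_E[k,k]$. Then (iv) determines the law of $M_k$.

For the last assertion, take a topological order of the second model. It is topological for $\mathcal N$, and hence for the first model, so the common descendant comes last. By (iii), $V_E$ and $V_E'$ agree except possibly in the last diagonal entry. Regressing each $\bar E_j$ on its predecessors again gives $\Lambda=\Lambda'$.

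(b) No edge is linear, so the models have a common topological order. In this order, $L=\Gamma(I-\Lambda')$ is triangular with unit diagonal. By Theorem 2(i), $h'_k=h_kL$.

By linear independence, the values of $h_k$ span $C_k=\operatorname{span}\{e_j:j\in ch(k)\}$. Hence $C_kL=C'_k$. For $j\in ch(k)$, the vector $e_jL\in C_k'$ has $j$th coordinate one, so $j\in ch'(k)$. By symmetry the graphs agree.

Now suppose that $L[k,j]\ne0$ with $k\ne j$. For each $l\in pa(k)$ we have $e_kL\in C_l$, so $l\in pa(j)$. Thus $pa(k)\subseteq pa(j)$. Moreover, row $k$ of the identity $I-\Lambda'=(I-\Lambda)L$ shows that $e_kL\in e_k+C_k$, so $k\in pa(j)$.

If $j$ has no such parent, column $j$ of $L$ is the $j$th unit vector. Then $h_{kj}=h'_{kj}$ and $\lambda_{kj}=\lambda'_{kj}$ for all $k$. ∎

### D.3 Proof of Theorem 4

Lemma 4 applies. Suppose inductively that for all $k\in an(j)$ the models have the same $f_k$ and the same residual variance, and that $\Psi_k(g)\equiv g_k$. Then $S=S'$ on functions of the coordinates $an(j)$. By Lemma 4(c), equation (5) and Lemma 3(b),

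$$H_j(x)-H'_j(x)=\ell\cdot x+b .$$

The laws $\mu_j(g)$ and $\mu'_j(\Psi(g))$ have the same variance, so

$$\operatorname{Var}H_j(g+E)+\operatorname{Var}E_j=\operatorname{Var}\{H_j(g+E)-\ell\cdot E\}+\operatorname{Var}E'_j .$$

Thus $\operatorname{Cov}(H_j(g+E),\ell\cdot E)$ does not depend on $g$. This covariance is the derivative of $SH_j$ in the direction $\ell\Sigma_E$. If $\ell\neq0$, Lemma 3(b) would make $\ell\Sigma_E$ a linear direction of $H_j$. So $\ell=0$, and the residual variances agree.

The map $F_{an(j)}$ is the same bijection in both models, so $f_j-f'_j=b$. Since $f_j(0)=f'_j(0)=0$, we get $b=0$. This completes the induction, and the laws of $G$ and $G'$ agree by Lemma 4(a). ∎

## E Proofs of Theorem 5 and Corollary 1

### E.1 Proof of Theorem 5(a)

By Theorem 1, we may use the joint law of the genotypic means and shapes. For a closed set $B$, the vectors $T_B$ and $G_B$ are functions of each other. By Assumption 6, $Q_j(G)$ is therefore a function of $T_B$ if and only if $a(j)\subseteq B$.

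We process the traits one at a time. Suppose that for each processed trait $k$ we know $a(k)$ and whether $k\in D$. Suppose also that the processed members of $D$ form a closed set $B$. Initially $B=\emptyset$.

Choose an unprocessed $j$ for which $Q_j(G)$ is a function of $T_B$. One exists, since the first unprocessed trait in a topological order qualifies. Then $a(j)$ is the smallest closed $B_0\subseteq B$ such that $Q_j(G)$ is a function of $T_{B_0}$.

Moreover, $T_j$ is the sum of $G_j$ and a function of $G_B$. Since $G_D$ has a density, $T_j$ is a function of $T_B$ exactly when $j\notin D$. If $j\in D$, the set $B\cup\{j\}$ is closed, so the procedure can continue. ∎

### E.2 Proof of Theorem 5(b)

Given $G=g$, the density of $Y$ is the $N(0,\Sigma_E)$ density evaluated at the vector with coordinates $y_j-\sum_k\theta_{kj}f_{kj}(y_k)-g_j$. Both $F$ and the $f_{kj}$ are Lipschitz. So for complex $(\theta,g)$ near any real point, this expression is bounded by $Ce^{-c|y|^2}$. All central moments of $Y_j$ are therefore real-analytic in $(\theta,g)$.

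Fix $k\in a(j)$ and a directed path $k=k_0\to\dots\to k_q=j$, with edge functions $\phi_1,\dots,\phi_q$. Set $\theta=1$ on the path and $\theta=0$ elsewhere. Adding $s$ to $x_k$ changes $y_{k_l}=F_{k_l}(x)$ by $\delta_l(s)$, where

$$\delta_0(s)=s,\qquad \delta_l(s)=\phi_l(y_{k_{l-1}}+\delta_{l-1}(s))-\phi_l(y_{k_{l-1}}).$$

The base values $y$ are arbitrary, because $F$ is onto. No $\phi_l$ is constant, so we can choose $y_{k_0},\dots,y_{k_{q-2}}$ in turn to make $\delta_{q-1}$ nonconstant. Its range is then an interval of positive length.

If $e_k$ were a linear direction of $F_j$, then $\phi_q(y+a)-\phi_q(y)$ would not depend on $y$ for any $a$ in this interval. The values $a$ with this property form a group, which would be all of $\mathbb R$. Then $\phi_q$ would be affine, a contradiction.

By Lemma 3(d), the centred law of $Y_j$ thus depends on $g_k$. This law is determined by its moments. So for some central moment, the derivative in $g_k$ is an analytic function of $(\theta,g)$ that is not identically zero.

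By Fubini's theorem, for almost all weights and intercepts this derivative is nonzero for almost all $g_D$. The moment then takes each value at most countably often on almost every line in the direction $e_k$. Since $G_D$ has a density, neither this moment nor $Q_j(G)$ is almost surely a function of $G_B$ when $k\notin B$. There are finitely many pairs $(k,j)$, so Assumption 6 holds almost everywhere. ∎

### E.3 Proof of Corollary 1

We use an argument of Dembo and Peres [18]. For a fixed graph and fixed numbers of knots, the parameter set is semialgebraic, and hence a countable union of compact sets. The class is therefore a union of compact finite-dimensional families $\mathcal K_1,\mathcal K_2,\dots$, each with a single graph.

Let $\Delta$ be the $L^2$ distance between characteristic functions, with standard Gaussian weight. The law $\mathcal P_2$ depends continuously on the parameters, so each $\mathcal K_l$ gives a $\Delta$-compact set of laws.

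Let $\hat{\mathcal P}$ be the empirical law of $n$ genotypes. Then $\mathbb E\Delta(\hat{\mathcal P},\mathcal P_2)\le n^{-1/2}$, and changing one genotype changes this distance by at most $2/n$. By the bounded differences inequality and the Borel–Cantelli lemma, almost surely $\Delta(\hat{\mathcal P},\mathcal P_2)\le n^{-1/4}$ for all large $n$.

The estimator reports the graph of the first family that contains a law within distance $n^{-1/4}$ of $\hat{\mathcal P}$, and the empty graph if there is none. Let $\mathcal K_{l^*}$ be the first family that generates $\mathcal P_2$. The finitely many earlier families are at positive distance from $\mathcal P_2$, so $\mathcal K_{l^*}$ is eventually selected. Its graph is $\mathcal G$ by Theorem 3. ∎
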